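# Partial Identifiability of Volume Minimization: Recovering Scattered Sources Amid Unidentifiable Interferers

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies volume minimization (VolMin) for noiseless blind separation of quasi-stationary sources when only some sources are well scattered. The identifiability theorem of Fu, Ma, Huang and Sidiropoulos needs all $K$ sources to be sufficiently scattered, and does not apply if one source is never silent. We extend it to $s\ge2$ *targets* and $r=K-s$ *interferers* whose power patterns form an arbitrary polytope. We assume full rank, and that the data hull contains all combinations of a scattered set of target patterns with the interferer patterns, at two explicit power ratios. Every VolMin solution then returns the targets' system responses and power profiles exactly. If $s\le4$ or $r\le2$, the original scattering condition on the targets suffices, and $r=0$ gives back the original theorem. Otherwise, it suffices to change the constant $\sqrt{s-1}$ in that condition to $\sqrt{s-5/2}$. Some change is unavoidable: no number below $e/2$ can replace $5/2$ for all $s$ and $r$. We also show that VolMin recovers a source's power profile up to scale whenever muting that source keeps the data in their own cone.

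**Index Terms**

Blind Source Separation, Volume Minimization, Partial Identifiability, Sufficient Scattering.

## I. INTRODUCTION

We are concerned with blind separation of quasi-stationary sources (BSS-QSS). Fu *et al.* [1] observed that the trace-normalized local covariances lie in a simplex whose vertices encode the mixing system. They estimated this simplex by Craig's VolMin criterion [2], and proved exact recovery when the source powers are *sufficiently scattered*, a notion from [3]. This relaxed the local dominance assumption of [4]. A closely related result was obtained independently in [5].

Later work has treated other normalizations [6], [7], other polytopes [8], dual and maximum-volume criteria [9], [10], and noise under an expanded scattering condition [11]. These results impose scattering on every source and recover every source. A recording, however, may contain both speech and interferers that never pause, such as music or machinery. VolMin then cannot return the whole mixing system (see Lemma 2), and one may ask whether it still returns the speech sources. Gillis and Rajkó [12] studied partial identifiability for non-negative matrix factorization without a volume criterion. We know of no counterpart for VolMin with arbitrary interferer patterns.

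**Contributions:** Theorem 1 gives such a counterpart under a product condition on the data hull, and contains the theorem of [1] as the case without interferers. The difficulty is that a simplex may trade accuracy on the targets for a tighter fit to the interferers. We exclude this by a determinant inequality whose constant is independent of the number of sources. Theorem 2 shows that the trade can succeed when many targets are only sufficiently scattered in the sense of [1]. Theorem 3 treats one source of arbitrary strength. All results concern global optima in the noiseless model.

We borrow several ideas. The Hadamard step is from [1], and the reduction to edge vectors is in the spirit of work on parallelotopes in a simplex [13], [14]. Our random grouping adapts the hashing used in [15]. The counterexample is inspired by the sharpness of the Dvoretzky–Rogers bound [16].

## II. CONVEX GEOMETRY PRELIMINARIES

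Let $\Delta_d$ be the probability simplex in $\mathbb R^d$, and let $\|\cdot\|$ be the Euclidean norm.

**Definition 1** For $1\le\eta<d$, the *scattering cone* is
$$\mathcal C_d(\eta)=\{x\in\mathbb R^d_+ \mid \mathbf 1^Tx\ge\sqrt{d-\eta}\,\|x\|\}.$$

The cone of [1] is $\mathcal C_d(1)$. Larger $\eta$ gives the expanded cones of [5], [11].

**Definition 2** A real matrix $Y$ with $d$ columns is *admissible* for $\mathcal X\subseteq\mathbb R^d_+$ if $\mathbf 1^TY=\mathbf 1^T$ and $Yx\ge0$ on $\mathcal X$. If $\mathcal X$ spans $\mathbb R^d$, we write $\delta(\mathcal X)$ for the maximum of $|\det Y|$ over square admissible matrices, and call the maximizers *optimal*.

**Definition 3** The *chord determinant* of a matrix $W$ with rows $w_k\in\mathbb R^d$ is
$$\chi(W)=\max_{a_i,b_i}\big|\det[w_{a_1}-w_{b_1},\ldots,w_{a_d}-w_{b_d}]\big|.$$

By multilinearity, appending rows from $\operatorname{conv}\{w_k\}$ leaves $\chi$ unchanged.

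**Lemma 1** (see [11]) *The dual cone of $\mathcal C_d(\eta)$ is $\mathbb R^d_++\{z\mid\mathbf 1^Tz\ge\sqrt\eta\|z\|\}$. In particular, its elements satisfy $\|y\|\le\mathbf 1^Ty$.*

**Lemma 2** (Klee [17]) *Let $d\ge2$. If $Y$ is optimal for a compact convex $\mathcal X\subseteq\Delta_d$, then $(\mathbf 1-e_k)/(d-1)\in Y\mathcal X$ for every $k$.*

*Proof:* Otherwise, some $y$ is non-negative on $Y\mathcal X$ and has $y^T(\mathbf 1-e_k)<0$. For small $\epsilon>0$, the matrix $I-\epsilon\operatorname{Diag}(y)+\epsilon e_ky^T$ is admissible for $Y\mathcal X$. Its determinant is $1-\epsilon y^T(\mathbf 1-e_k)+O(\epsilon^2)>1$, contradicting optimality. ∎

## III. SIGNAL MODEL AND SUFFICIENT SCATTERING

As in [1], the vectorized, trace-normalized covariance of frame $m$ is
$$z[m]=H\bar d[m],\qquad \bar d[m]\in\Delta_K,\qquad m=1,\ldots,M.$$
Column $h_k$ of $H$ is $a_k^*\otimes a_k$, where $a_k$ is the unit-norm system response of source $k$. Row $k$ of $\bar D=[\bar d[1],\ldots,\bar d[M]]$ is that source's normalized power profile. Let $\mathcal P=\operatorname{conv}(\bar D)$. Throughout, we assume
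$$\operatorname{rank}(H)=\operatorname{rank}(\bar D)=K\ge2,$$
and use no other property of $H$. The VolMin criterion is
$$\min_{B,\ \Theta=[\theta_1,\ldots,\theta_M]}\det(B^HB)\quad\text{s.t.}\quad z[m]=B\theta_m,\ \ \theta_m\in\Delta_K,\ \ \forall m. \tag{1}$$

**Lemma 3** *The solutions of* (1) *are the pairs $(HY^{-1},Y\bar D)$ with $Y$ optimal for $\mathcal P$.*

*Proof:* If $B\Theta=H\bar D$, the real matrices $\Theta$ and $\bar D$ have the same row space. Hence $\Theta=Y\bar D$ and $B=HY^{-1}$ for a real invertible $Y$. The constraints say exactly that $Y$ is admissible, and the objective is $\det(H^HH)/\det(Y)^2$. ∎

By [1, Theorem 1], the solution is unique up to permutation under the following assumption, whose label we keep.

(A4) $\mathcal C_K(1)\subseteq\operatorname{cone}(\bar D)$, and the only orthogonal matrices $Q$ with $\operatorname{cone}(\bar D)\subseteq\operatorname{cone}(Q)$ are permutations.

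## IV. VOLUME MINIMIZATION WITH INTERFERERS

### A. Partial Scattering and New Identifiability

Let the first $s\ge2$ sources be the targets and the other $r=K-s$ the interferers. Criterion (1) is given neither $s$ nor this split. Write $\bar d[m]=(u[m],v[m])$ accordingly, and define the set of interferer patterns
$$\mathcal V=\operatorname{conv}\{v[m]/\mathbf 1^Tv[m]\mid v[m]\ne0\}\subseteq\Delta_r .$$
The shape of $\mathcal V$ is unrestricted. Our assumption has a parameter $\eta$.

(A5) There is a compact convex set $\mathcal T\subseteq\Delta_s$ such that

(i) $\mathcal C_s(\eta)\subseteq\operatorname{cone}(\mathcal T)$;

(ii) the only orthogonal matrices $Q$ with $\operatorname{cone}(\mathcal T)\subseteq\operatorname{cone}(Q)$ are permutations;

(iii) $(\omega x,(1-\omega)g)\in\mathcal P$ for all $x\in\mathcal T$, $g\in\mathcal V$ and $\omega\in\{\omega_0,\omega_1\}$, where
$$\omega_0=\frac{s-1}{K-1},\qquad \omega_1=\frac{s}{K-1}.$$

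For $r=0$, Condition (iii) is read as $\mathcal T\subseteq\mathcal P$.

**Theorem 1** *Suppose that* (A5) *holds, with $\eta=1$ if $s\le4$ or $r\le2$, and with $\eta=5/2$ otherwise. Then the solutions of* (1) *are exactly*
$$B=H\begin{bmatrix}I_s&0\\0&X^{-1}\end{bmatrix}\Pi,\qquad \Theta=\Pi^T\begin{bmatrix}I_s&0\\0&X\end{bmatrix}\bar D,$$
*where $\Pi$ is a permutation matrix and $X$ is optimal for $\mathcal V$ (and absent if $r=0$). In particular, every solution contains $h_1,\ldots,h_s$ and the first $s$ rows of $\bar D$.*

Appendix B gives the proof. For $r=0$, (A5) with $\eta=1$ is (A4), and we recover [1, Theorem 1]. For $r>0$, the targets are always recovered, and all sources are identified precisely when VolMin identifies the interferers on their own.

Condition (iii) says that target and interferer patterns combine freely. It holds, for instance, if $\mathcal T$ is generated by frames containing only targets and $\mathcal V$ by frames containing only interferers. The two levels cannot be moved closer together: by Lemma 2, the conclusion for $r\ge1$ forces $\mathcal P$ to contain points with total target shares $\omega_0$ and $\omega_1$.

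As an example, take $s=r=3$ and $\mathcal T=\{x\in\Delta_3\mid x\le0.7\cdot\mathbf 1\}$, and let $\mathcal V$ be a parallelogram in the relative interior of $\Delta_3$. Combine their vertices at $\omega=2/5$ and $3/5$. In the resulting 48 frames, no source is locally dominant and no interferer is ever silent, yet Theorem 1 recovers all three targets. Here (A4) fails even if the interferers are redefined through another triangle enclosing $\mathcal V$. It would require $\mathcal V$ to contain an ellipse with $\pi/(3\sqrt3)>1/2$ of the triangle's area, whereas a parallelogram occupies at most half.

### B. The Scattering Margin

The main tool behind Theorem 1 is the following inequality, proved in Appendix A.

**Proposition 1** *Let $F\in\mathbb R^{K\times s}$ be admissible for $\mathcal C_s(\eta)$, where $\eta=1$ if $2\le s\le4$ and $\eta=5/2$ if $s\ge5$. Then, for every $W\in\mathbb R^{K\times(s-1)}$,*
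$$\big|\det([\mathbf 1,W]^TF)\big|\le\chi(W).$$

One might hope that $\eta=1$ always suffices in Theorem 1. It does not.

**Theorem 2** *Fix $1\le\eta<e/2$. For all sufficiently large $s$, there is a matrix $\bar D$ with $K=2s^8$ that satisfies* (A5) *with this $\eta$, but for which no solution of* (1) *has all of $h_1,\ldots,h_s$ among its columns.*

Appendix C gives the proof. The best constant valid for all $s$ and $r$ therefore lies in $[e/2,\,5/2]$.

### C. A Single Source of Arbitrary Strength

A very weak source may never reach the levels in (A5). Its power profile can still be recovered, as we prove in Appendix D.

**Theorem 3** *Suppose that $\bar d[m]-\bar d_k[m]e_k\in\operatorname{cone}(\bar D)$ for all $m$. Then, in every solution of* (1), *some row of $\Theta$ is a positive multiple of row $k$ of $\bar D$.*

## V. CONCLUSION

Under a product condition on the data hull, VolMin recovers well-scattered targets exactly even when the other sources are not identifiable. The required scattering margin is bounded independently of the number of sources, and cannot be removed in general. We have not determined its optimal value in $[e/2,5/2]$, nor treated noise.

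## APPENDIX A
### PROOF OF PROPOSITION 1

Put $p_k=(1,w_k)\in\mathbb R^s$ and $\chi=\chi(W)$. We may assume that the $p_k$ span $\mathbb R^s$. Steps 1–4 treat $s\ge5$.

*Step 1:* Let $U\in\mathbb R^{N\times t}$, $t\ge1$, have orthonormal columns and rows $u_k$. We show that there are disjoint sets $J_1,\ldots,J_t$ whose indicator matrix $E\in\{0,1\}^{N\times t}$ satisfies
$$\det(U^TE)^2\ge\frac{2\,t!}{(t+1)^{t+1}}\ge3^{-t}. \tag{2}$$

Independently put each index in each of $J_1,\ldots,J_{t-1}$ with probability $1/(t+1)$, or in a reserve with probability $2/(t+1)$. Let $X_l\in\{0,1\}^{t-1}$ record the class of $l$, with $X_l=0$ for the reserve. The quantity
$$\phi_k=\det\Big[u_k,\ \sum_lu_lX_l^T\Big]$$
does not depend on $X_k$. Take for $J_t$ the reserve indices with $\phi_k>0$ or those with $\phi_k<0$, whichever gives the larger absolute sum. Then
$$\det(U^TE)^2\ge\tfrac12\sum_{k\text{ in reserve}}\phi_k^2 .$$

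By Cauchy–Binet, $\phi_k=\sum_{|L|=t-1}\det[u_k,(u_l)_{l\in L}]\det[(X_l)_{l\in L}]$. Expand each $X_l$ into its mean and its centered part. The terms with $t-1$ centered factors are orthogonal in $L^2$ to each other and to all remaining terms. The determinant of $t-1$ centered vectors has second moment
$$(t-1)!\det\operatorname{Cov}(X_l)=\frac{2\,(t-1)!}{(t+1)^t}.$$
Also, $\sum_{k,L}\det[u_k,(u_l)_{l\in L}]^2=t$. Therefore
$$\mathrm E\det(U^TE)^2\ge\frac1{t+1}\sum_k\mathrm E\,\phi_k^2\ge\frac{2\,t!}{(t+1)^{t+1}}.$$
For the second inequality in (2), put $c_t=(t+1)^{t+1}/t!$. One checks $c_t\le2\cdot3^t$ for $t\le4$, and $c_t/c_{t-1}=(1+1/t)^{t+1}<3$ for $t\ge5$.

*Step 2:* We show that, for any finite list $q_i\in\operatorname{conv}\{p_k\}$ and weights $x_i\in[0,1]$,
$$\det\Big(\sum_ix_iq_iq_i^T\Big)\le3^{-s}\chi^2\prod_i(1+2x_i). \tag{3}$$
Both sides are affine in each $x_i$, so it suffices to consider weights in $\{0,1\}$. Let $P$ have the selected $q_i$ as rows. We may assume that it has rank $s$ and $s+t$ rows, and must show $\det(P^TP)\le3^t\chi^2$.

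Let $U$ be an orthonormal basis of $\ker P^T$, and take $E$ from Step 1 (both are empty if $t=0$). Then
$$\det[P,E]^2=\det(P^TP)\det(U^TE)^2\ge3^{-t}\det(P^TP).$$
In each $J_i$, subtract one row of $[P,E]$ from the others, and then expand along the columns of $E$. What remains is an $s\times s$ determinant with rows of the forms $q_a-q_b$ and $q_a$. It is non-zero, so the second form occurs. Subtract one row of that form from the other such rows, and expand along the first column. This leaves a determinant of $s-1$ chords, so $|\det[P,E]|\le\chi$.

*Step 3:* By Lemma 1, $F=F_++Z$, where $F_+\ge0$ and the rows of $Z$ satisfy $b_k:=\mathbf 1^Tz_k\ge\sqrt{5/2}\,\|z_k\|$. Let $\nu_j$ be the column sums of $F_+$, and let $b=\sum_kb_k$. Then $\sum_j\nu_j=s-b$, and
$$[\mathbf 1,W]^TF=\sum_{j=1}^sq_j(\nu_je_j)^T+\sum_kp_kz_k^T$$
for some $q_j\in\operatorname{conv}\{p_k\}$. Discard zero terms, and split terms of the second sum into equal parts so that every $b_k\le2$.

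Give $q_j$ the weight $x_j=\min\{1,5\nu_j/4\}$, and give $p_k$ the weight $b_k/2$. Set $\Gamma=\sum_k2z_kz_k^T/b_k$, so that $\operatorname{Tr}\Gamma\le4b/5$. Cauchy–Binet and Cauchy–Schwarz give
$$\det([\mathbf 1,W]^TF)^2\le\det\Big(\sum_jx_jq_jq_j^T+\sum_k\tfrac{b_k}2p_kp_k^T\Big)\det\big(\operatorname{Diag}(\nu_j^2/x_j)+\Gamma\big),$$
where $0/0=0$. By (3) and Hadamard's inequality, the right side is at most
$$\chi^2e^b\prod_{j=1}^sR_j,\qquad R_j=\frac{1+2x_j}3\Big(\frac{\nu_j^2}{x_j}+\Gamma_{jj}\Big). \tag{4}$$

*Step 4:* If $\nu_j\ge4/5$, then $R_j=\nu_j^2+\Gamma_{jj}\le\nu_j(\nu_j+\frac54\Gamma_{jj})$. Otherwise, $R_j=\frac23(\nu_j+\frac25)(\nu_j+\frac54\Gamma_{jj})$. Since $y\le e^{y-1}$ and $\frac23e^{2/5}<1$, both cases give
$$R_j\le\exp\big(2\nu_j-2+\tfrac54\Gamma_{jj}\big).$$
Thus the product bound in (4) is at most $\chi^2e^{b-2b+b}=\chi^2$.

*Step 5:* Now let $d=s-1\le3$. An invertible affine map of the $w_k$ scales both sides of the claim equally. We may therefore assume that the unit ball is the smallest ellipsoid containing all $w_a-w_b$. By John's theorem, $I_d=\sum_i\lambda_iu_iu_i^T$, with $\lambda_i\ge0$ and at most $d(d+1)/2$ unit chords $u_i$.

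Every such decomposition with $d\le3$ contains $d$ vectors whose squared determinant is at least $(d+1)/2^d$. This is trivial for $d=1$, is a case of [18, Theorem 1.5] going back to Behrend for $d=2$, and is proved by Aliev [19, Sections 2–7] for $d=3$. Hence $\chi^2\ge s/2^d$.

By Jung's theorem, after a translation $\|w_k\|^2\le d/(2s)$. Let $O\in\mathbb R^{s\times d}$ be an orthonormal basis of $\mathbf 1^\perp$. By Lemma 1, the rows of $F$ satisfy $\|O^Tf_k\|\le\sqrt{d/s}\,\mathbf 1^Tf_k$. Since $\sum_k\mathbf 1^Tf_k=s$, the nuclear norm of $W^TFO$ is at most $d/\sqrt2$. The arithmetic-geometric mean (AM–GM) inequality yields
$$\det([\mathbf 1,W]^TF)^2=s\det(W^TFO)^2\le s/2^d\le\chi^2.\qquad∎$$

## APPENDIX B
### PROOF OF THEOREM 1

Put $n=K-1$. For a matrix $A$ with columns $a_j$, write $\partial A=[a_2-a_1,a_3-a_1,\ldots]$. An *edge* is a vector $e_a-e_b$. A difference of two probability vectors is a convex combination of edges.

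*Step 1:* We recall the argument of [1]. If $A\in\mathbb R^{s\times s}$ is admissible for $\mathcal T$, its rows satisfy
$$|\det A|\le\prod_k\|y_k\|\le\prod_k\mathbf 1^Ty_k\le1,$$
by Hadamard's inequality, Lemma 1 and AM–GM. Equality makes $A$ orthogonal, with $\mathcal T\subseteq\operatorname{cone}(A^T)$, so $A$ is a permutation by (ii). This settles $r=0$, and we now assume $r\ge1$.

*Step 2:* Let $F\in\mathbb R^{K\times s}$ and $G\in\mathbb R^{K\times r}$ be admissible for $\mathcal T$ and $\mathcal V$, and let $\pi,\pi'\in\Delta_K$. We claim that
$$\big|\det[e_1,\partial F,\partial G,\pi-\pi']\big|\le\delta(\mathcal V). \tag{5}$$
The last $n$ columns have zero sum, so $e_1$ can be replaced by any vector with unit sum.

As a function of the block $\partial F$, the determinant has the form $\det(W^T\partial F)=\det([\mathbf 1,W]^TF)$. Here $W$ is a suitably scaled basis of the orthogonal complement of the other columns, or zero if they are dependent. When Proposition 1 applies, we may thus replace $\partial F$ by $s-1$ edges without decreasing the absolute value. By linearity, we may also replace $\pi-\pi'$ by an edge.

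If the determinant is non-zero, these $s$ edges form a forest with $r$ components. Let $E\in\{0,1\}^{K\times r}$ be the indicator matrix of the components. Replace $e_1$ by the first column of $G$, and add all rows of each component into one of its rows. The reduced incidence matrix of a forest has determinant $\pm1$, so the absolute determinant equals $|\det(E^TG)|$. Since $E^TG$ is admissible for $\mathcal V$, (5) follows.

The remaining case is $r\le2$ with $\eta=1$. If $r=1$, then $\partial G$ is empty and $\delta(\mathcal V)=1$. If $r=2$, then $\mathcal V$ is a segment $[g_1,g_2]$ and $\partial G=\pm\delta(\mathcal V)(Gg_1-Gg_2)$. In both cases, the last $r$ columns can be replaced by edges after extracting the factor $\delta(\mathcal V)$. Contracting their forest leaves a square matrix admissible for $\mathcal T$, and Step 1 gives (5).

*Step 3:* Let $Y=[Y_1,Y_2]$ be invertible and admissible for $\mathcal P$, with blocks of $s$ and $r$ columns. Define
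$$\alpha_k=\min_{x\in\mathcal T}(Y_1x)_k,\qquad\gamma_k=\min_{g\in\mathcal V}(Y_2g)_k,\qquad\rho=1-\mathbf 1^T\alpha,\qquad\sigma=1-\mathbf 1^T\gamma.$$
Since $Y_1\mathcal T$ is not a single point, $\rho>0$, and $F=(Y_1-\alpha\mathbf 1^T)/\rho$ is admissible for $\mathcal T$. If $r\ge2$, then likewise $\sigma>0$ and $G=(Y_2-\gamma\mathbf 1^T)/\sigma$ is admissible for $\mathcal V$. If $r=1$, then $\sigma=0$, and we set $G=e_1$ and $\sigma^0=1$.

By (iii), the vectors
$$\psi_0=(s-1)\alpha+r\gamma,\qquad\psi_1=s\alpha+(r-1)\gamma$$
are non-negative. Fix $x$ and $g$ in the relative interiors of $\mathcal T$ and $\mathcal V$. Then
$$Y_1x-Y_2g=(\rho Fx+\psi_1)-(\sigma Gg+\psi_0).$$
Both bracketed vectors are non-negative, and each has sum
$$\tau=n-(s-1)\rho-(r-1)\sigma.$$
So $Y_1x-Y_2g=\tau(\pi-\pi')$ with $\pi,\pi'\in\Delta_K$, and $\tau>0$ by invertibility. Column operations, (5) and AM–GM give
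$$|\det Y|=\big|\det[Y_2g,\partial Y_1,\partial Y_2,Y_1x-Y_2g]\big|\le\rho^{s-1}\sigma^{r-1}\tau\,\delta(\mathcal V)\le\delta(\mathcal V). \tag{6}$$
The matrix $\operatorname{Diag}(I_s,X)$ is admissible for $\mathcal P$ whenever $X$ is admissible for $\mathcal V$. Hence $\delta(\mathcal P)=\delta(\mathcal V)$, and the pairs in the theorem are solutions.

*Step 4:* Let $Y$ be optimal. Equality in (6) gives $\rho=\tau=1$, and $\sigma=1$ if $r\ge2$. Since $\mathbf 1^T\psi_1=\tau-\rho$, we get $\psi_1=0$. If $r\ge2$, then similarly $\psi_0=0$, so $\alpha=\gamma=0$. If $r=1$, then $\alpha=0$ and $\gamma=\psi_0\ge0$. Thus $Y_1$ and $Y_2$ are admissible for $\mathcal T$ and $\mathcal V$.

The probability vectors $Y_1x$ and $Y_2g$ have disjoint supports. Otherwise, their difference would be $c$ times a difference of probability vectors, with $c<1$, and (6) would be strict.

A linear function that is non-negative on $\mathcal T$ and vanishes at $x$ is zero, and the same holds for $\mathcal V$ and $g$. Every row of $Y$ therefore vanishes on one of the two blocks. By invertibility, $Y=\operatorname{Diag}(A,X)$ after a row permutation. Now $|\det A|\le1$ and $|\det X|\le\delta(\mathcal V)$, and both must be equalities. Step 1 and Lemma 3 finish the proof. ∎

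## APPENDIX C
### PROOF OF THEOREM 2

Increasing $\eta$ strengthens (A5), so we may assume $\eta>1$. Let $K=2s^8$, $r=K-s$ and $d=s-1$. Asymptotic notation refers to $s\to\infty$.

*Step 1: A random configuration.* Take a $K\times d$ standard Gaussian matrix, and center its rows separately within each half. Call the result $\Xi$, with rows $\xi_k$. Let $W=[\zeta,\Xi]$, where $\zeta$ is $1$ on the first half and $-1$ on the second. Then $W^T\mathbf 1=0$.

By standard Gaussian estimates, with probability tending to one, $\max_k\|\xi_k\|^2=(1+o(1))s$ and both halves have sample covariance $I+o(1)$ in operator norm. In particular, the rows of $W$ have squared norm at most $2s$, and $W^TW\succeq(K/2)I$.

Consider partitions $J_0,\ldots,J_r$ of $\{1,\ldots,K\}$ in which only $J_0$ may be empty. Let $P_0$ be the rank-$s$ projector onto the orthogonal complement of the indicators of $J_1,\ldots,J_r$. Each $P_0$ is determined by a forest with $s$ edges on $\{0,\ldots,K\}$, so there are at most $(K+1)^{2s}$ of them. We claim that, with probability tending to one, all of them satisfy
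$$\det(\Xi^TP_0\Xi+\sqrt s\,I)\le s!\,\exp(2s^{3/4}+s^{0.9}). \tag{7}$$

Centering is an orthogonal projection. Hence, for fixed $P_0$, we have $\Xi^TP_0\Xi\preceq AA^T$ for a $d\times s$ standard Gaussian matrix $A$. Expanding in principal minors,
$$\mathrm E\det(AA^T+\sqrt s\,I)=\sum_{j=0}^d\binom dj\frac{s!\,s^{j/2}}{(j+1)!}\le s!\,e^{2s^{3/4}}.$$
The gradient of $\log\det(AA^T+\sqrt s\,I)$ has squared Frobenius norm at most $d/\sqrt s\le\sqrt s$. By Jensen's inequality and Gaussian concentration, (7) fails with probability at most $\exp(-s^{1.3}/2)$. A union bound proves the claim. Fix a realization with all these properties.

*Step 2: The data.* The polytope $\Delta_K\cap\ker W^T$ contains $\mathbf 1/K$, so it has dimension $r-1$. Let the columns of $G\in\mathbb R^{K\times r}$ be the vertices of a simplex enclosing it in its affine hull. Set
$$\mathcal V=\{g\mid\mathbf 1^Tg=1,\ Gg\ge0\}\subseteq\Delta_r.$$

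Let $O\in\mathbb R^{s\times d}$ be an orthonormal basis of $\mathbf 1^\perp$, and let $c^2=(s^2/\eta-s)/\max_k\|\xi_k\|^2$. Let $F$ have rows $f_k=\frac2K(\mathbf 1+cO\xi_k)$ on the first half, and zero rows on the second. Then $\mathbf 1^TF=\mathbf 1^T$ and $\mathbf 1^Tf_k\ge\sqrt\eta\|f_k\|$. By Lemma 1, the polytope $\mathcal T=\{x\in\Delta_s\mid Fx\ge0\}$ satisfies (i).

To check (ii), let $Q$ be orthogonal with $\mathcal T\subseteq\operatorname{cone}(Q)$. Its columns lie in the dual of $\mathcal C_s(\eta)$, so $\mathbf 1^Tq_j\ge\|q_j\|=1$. Since $\sum_j(\mathbf 1^Tq_j)^2=s$, equality holds. As $\eta>1$, the decomposition in Lemma 1 forces $q_j\ge0$. Hence $Q$ is a permutation.

Let $\bar D$ have the columns $(x,0)$ and $(0,g)$, where $x$ and $g$ range over the vertices of $\mathcal T$ and $\mathcal V$. It has rank $K$ and satisfies (A5).

Since the range of $G$ is $\ker W^T$, there is $\kappa>0$ such that $|\det[A,G]|=\kappa|\det(W^TA)|$ for every $A\in\mathbb R^{K\times s}$. The matrix $[F,G]$ is admissible for $\mathcal P$. With $\Sigma$ the sample covariance of the first half,
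$$\kappa^{-2}\det[F,G]^2=s\,c^{2d}\det(\Sigma)^2=(s/\eta)^se^{o(s)}. \tag{8}$$

*Step 3: Simplices containing the targets as vertices.* Suppose that $Y$ is admissible and that $HY^{-1}$ has $h_1,\ldots,h_s$ among its columns. After permuting rows, $Ye_j=e_j$ for $j\le s$. So $|\det Y|=|\det X|$, where $X$ is the lower right $r\times r$ block.

The rows of $X$ and the row $\mathbf 1^T-\mathbf 1^TX$ are non-negative on $\mathcal V$. By Farkas' lemma, they equal $\Lambda G$ and $\ell^TG$ with $\Lambda,\ell\ge0$. The vector $\lambda=\Lambda^T\mathbf 1+\ell$ satisfies $\lambda^TG=\mathbf 1^TG$. Hence $\lambda=\mathbf 1+W\theta$ for some $\theta$, and $\mathbf 1^T\lambda=K$.

The determinant of $\Lambda G$ is affine in each column of $\Lambda$. For an upper bound, we may therefore assign each weight $\lambda_k$ entirely to $\ell$ or to one row of $\Lambda$. Unless the determinant vanishes, this gives a partition $J_0,\ldots,J_r$ as in Step 1, with $J_0$ assigned to $\ell$. Let $V$ be an orthonormal basis of $\ker\Lambda$. Then
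$$\kappa^{-2}\det(\Lambda G)^2=\det(W^TV)^2\prod_{i=1}^r\|\lambda_{J_i}\|^2. \tag{9}$$
Let $L$ be the union of $J_0$ and the non-singleton classes. Then $|L|\le2s$, and $V$ is supported on $L$. Put $t=\|\lambda-\mathbf 1\|_\infty$.

*Step 4: The case $t>s^{-2}$.* We have
$$\|\lambda-\mathbf 1\|^2\ge\frac K2\|\theta\|^2\ge\frac{Kt^2}{4s}=\frac{s^7t^2}2.$$
The indices outside $L$ thus contribute at least $s^7t^2/4$. For these indices, use $\log\lambda_k\le\lambda_k-1-(\lambda_k-1)^2/(2(1+t)^2)$. For the other classes, use $\log\|\lambda_{J_i}\|\le\mathbf 1^T\lambda_{J_i}-1$. This gives
$$\prod_i\|\lambda_{J_i}\|\le\exp(s-s^3/32).$$
Since $\det(W^TV)^2\le(4s^2)^s$, the value (9) is below one for large $s$.

*Step 5: The case $t\le s^{-2}$.* There are at most $s$ non-singleton classes, and $\prod_{i\ge1}|J_i|\le2^s$. Also, $\prod_{k\notin L}\lambda_k\le e^{2st}$ because $\mathbf 1^T\lambda=K$. Hence
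$$\prod_i\|\lambda_{J_i}\|^2\le2^se^{6st}.$$
The matrix $VV^T-P_0$ is supported on $L$. Its norm is at most $t$, since the angle between $\lambda_{J_i}$ and the constant vector has sine at most $t$. Consequently,
$$\Xi^TVV^T\Xi\preceq\Xi^TP_0\Xi+4s^2tI\preceq\Xi^TP_0\Xi+\sqrt s\,I.$$
Moreover, $\det(W^TV)^2\le K\det(\Xi^TVV^T\Xi)$. By (7), the value (9) is at most $(2s/e)^se^{o(s)}$, uniformly in $Y$.

Since $\eta<e/2$, both cases give less than (8) for large $s$. So $Y$ is not optimal. ∎

## APPENDIX D
### PROOF OF THEOREM 3

Take $k=1$ and $\mathcal F=\mathcal P\cap\{x_1=0\}$. The muted frames lie in $\operatorname{cone}(\mathcal F)$, so $\mathcal F$ spans $\{x_1=0\}$. Choose $x_0$ in its relative interior, and put $v=e_1-x_0$ and $L=I-ve_1^T$. For $x\in\mathcal P$, the point $Lx$ lies in $\mathcal F$, and in its relative interior if $x_1>0$.

*Step 1:* Let $Y$ be optimal. Write $Yv=c(\pi-\pi')$, where $c>0$ and $\pi,\pi'\in\Delta_K$ have disjoint supports. For $p\in\Delta_K$, define
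$$Y(p)=YL+c(p-\pi')e_1^T.$$
On $\mathcal P$, the rows of $Y(p)$ in the support of $\pi'$ dominate those of $Y$, and the others dominate those of $YL$. Hence $Y(p)$ is admissible. Its determinant is affine in $p$, and $Y(\pi)=Y$. So $Y(e_j)$ is optimal for any $j$ with $\pi_j>0$.

*Step 2:* Fix such a $j$, and let $y^T$ be row $j$ of $YL$. Then $y^Tv=0$. The matrix
$$Y'=Y(e_j)(I-vy^T/c)=Y(e_j)-(e_j-\pi')y^T$$
has the same determinant as $Y(e_j)$. Its row $j$ is $ce_1^T$, and every other row has gained a non-negative multiple of $y^T$. So $Y'$ is admissible and optimal.

Choose $l$ with $\pi'_l>0$. By Lemma 2, some $x\in\mathcal P$ has $Y'x=(\mathbf 1-e_l)/(K-1)$. Row $j$ gives $x_1>0$, and row $l$ gives $y^TLx=y^Tx=0$. Thus $y$ is non-negative on $\mathcal F$ and vanishes at a relative interior point. It vanishes on $\mathcal F$ and on $v$, so $y=0$.

Row $j$ of $Y$ is therefore $c\pi_je_1^T$, and Lemma 3 completes the proof. ∎
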